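\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal error exponents for estimating the dimension from a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ independent points with an unknown density $f$ on $\R^d$, and join those pairs that lie within an unknown distance $r_n$. Atamanchuk, Devroye and Lugosi showed that $d$ can be recovered from the resulting graph, with vanishing probability of error, if $\int f^5<\infty$, $n^{3/2}r_n^d\to\infty$ and $r_n\to0$. We determine how fast this probability can vanish, and we allow radii that do not tend to zero. When $\int f^3<\infty$, a single estimate errs with probability $\exp(-\Theta(\min(n,n^3r_n^{2d})))$, and this order is optimal. When the average degree tends to zero, the estimate attains the exact minimax constant in the exponent. It also attains the sharp threshold for almost sure consistency, which lies at $n^3r_n^{2d}$ of order $\log\log n$. For a fixed radius and an arbitrary density, we give a condition for consistency that is also necessary for almost every radius.
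\end{abstract}

\section{Introduction}

The dimension of the space behind a geometric network is an integer, so an estimate of it is either right or wrong. The natural measure of its quality is therefore the probability of error. This paper finds the best rate at which that probability can decay.

Let $X_1,X_2,\ldots$ be independent with density $f$ and law $\mu$ on $\R^d$. The graph $G(n,r)$ has vertex set $[n]$, with $i$ and $j$ adjacent if the Euclidean distance $\|X_i-X_j\|$ is at most $r$. Its edge probability is $p_f(r)=\PROB\{\|X_1-X_2\|\le r\}$. An estimate of $d$ is a function of $G_n=G(n,r_n)$ alone. The points, the density and the radius $r_n>0$ are hidden.

The main theorem of Atamanchuk, Devroye and Lugosi \cite{ADL} provides an estimate that tends to $d$ in probability when
\[
\int f^5<\infty,\qquad n^{3/2}r_n^d\to\infty,\qquad r_n\to0 .
\]
Their second theorem covers all densities when $nr_n^d\to\infty$ and $r_n\to0$. Neither gives a rate. Both rest on estimating
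\[
w_d=\PROB\{\|Y-Y'\|\le1\},
\]
where $Y,Y'$ are independent and uniform in the unit ball of $\R^d$. This approach needs $r_n\to0$, so that $f$ is nearly constant on a typical neighborhood.

To replace that condition, let $S_f$ be the set of Lebesgue density points of $\{f>0\}$, and put
\[
\cR(f)=\{\|x-y\|:x,y\in S_f\}.
\]
Call $(r_n)$ \emph{admissible} if it is bounded and all its limit points lie in $\cR(f)$. Since $0\in\cR(f)$, every sequence tending to zero is admissible. If $\{f>0\}$ is open and connected, admissibility just means that $\limsup p_f(r_n)<1$.

The rates are expressed through
\[
m(n,r)=\frac{3-2w_d}{6}\,n^3(V_dr^d)^2\int f^3,\qquad m_n=m(n,r_n),\qquad q_d=\frac{w_d}{3-2w_d},
\]
where $V_d$ is the volume of the unit ball. For small radii, $m_n$ is asymptotically the expected number of connected triples, and $q_d$ is the proportion of them that are triangles. The sequence $q_d$ is strictly decreasing. Write $D(t\|q)=t\log\frac tq+(1-t)\log\frac{1-t}{1-q}$, and define $t_d\in(q_{d+1},q_d)$ and $\kappa_d\in(0,1)$ by
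\begin{equation}\label{eq:kappa}
D(t_d\|q_d)=D(t_d\|q_{d+1})=-\log(1-\kappa_d).
\end{equation}
We will see that $\kappa_1\ge\kappa_2\ge\cdots$. Our main result concerns the estimate $\Delta_n$ of Section \ref{sec:est}, which has no tuning parameters and ignores the vertex labels.

\begin{theorem}\label{thm:main}
Suppose that $\int f^3<\infty$, that $(r_n)$ is admissible, and that $n^{3/2}r_n^d\to\infty$.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for all large $n$,
\[
\PROB\{\Delta_n\ne d\}\le\exp\left(-c\min(n,n^3r_n^{2d})\right).
\]
\item[(ii)] If $nr_n^d\to0$, then
\[
\PROB\{\Delta_n>d\}=e^{-(\kappa_d+o(1))m_n}
\quad\text{and, for $d\ge2$,}\quad
\PROB\{\Delta_n<d\}=e^{-(\kappa_{d-1}+o(1))m_n}.
\]
\item[(iii)] If $\liminf m_n/\log\log n>1/\kappa_d$, then almost surely $\Delta_n=d$ for all large $n$. If $d\ge2$ and this lower limit exceeds $1/\kappa_{d-1}$, then almost surely $\Delta_n\ge d$ for all large $n$.
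\end{itemize}
\end{theorem}

The hypotheses are weaker than those of the main theorem of \cite{ADL}, whose authors suspected that $\int f^3<\infty$ would suffice for their own, different, estimate. Once $nr_n^d$ stays away from zero, no integrability is needed.

\begin{theorem}\label{thm:all}
For every density $f$ and every admissible $(r_n)$ with $\liminf nr_n^d>0$, there is $c>0$ such that $\PROB\{\Delta_n\ne d\}\le e^{-cn}$ for all large $n$.
\end{theorem}

Each part of Theorem \ref{thm:main} has a converse. For a density $f$ on $\R^d$, put $\gamma(f)=(3-2w_d)\int f^3/(\int f^2)^2$.

\begin{theorem}\label{thm:lower}
Let $f\in L^3(\R^d)$ and $g\in L^3(\R^{d+1})$ be densities, used with bounded sequences of radii $r_n$ and $s_n$. Suppose that $p_f(r_n)=p_g(s_n)$ for large $n$ and that $n^{3/2}r_n^d\to\infty$. For any estimate $\hat d_n$, put
\[
\mathcal E_n=\PROB_f\{\hat d_n>d\}+\PROB_g\{\hat d_n<d+1\}.
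\]
\begin{itemize}
\item[(i)] There is $C<\infty$ such that $\mathcal E_n\ge\exp(-C\min(n,n^3r_n^{2d}))$ for all large $n$.
\item[(ii)] If $\gamma(f)=\gamma(g)$ and $nr_n^d\to0$, then the two models have asymptotically equivalent values of $m_n$, and $\mathcal E_n\ge e^{-(\kappa_d+o(1))m_n}$.
\item[(iii)] If $\gamma(f)=\gamma(g)$ and $\limsup m_n/\log\log n<1/\kappa_d$, then any estimate that is a function of the unlabeled graph is, in at least one of the two models, almost surely wrong infinitely often.
\end{itemize}
\end{theorem}

Part (i) applies to every $f$ and $(r_n)$ of Theorem \ref{thm:main}: one may take $g$ Gaussian, and then $(s_n)$ is admissible too. Moreover, for every $g$ there is a bounded $f$ with $\gamma(f)=\gamma(g)$. Indeed, $\gamma(g)\ge3-2w_{d+1}>3-2w_d$, while $\int f^3/(\int f^2)^2$ takes every value in $[1,\infty)$ on step densities.

In particular, suppose that the dimension is known to be at most $d+1$. In every model of Theorem \ref{thm:main}(ii), the estimate $\min(\Delta_n,d+1)$ errs with probability at most $e^{-(\kappa_d+o(1))m_n}$. It converges almost surely if $\liminf m_n/\log\log n>1/\kappa_d$. By Theorem \ref{thm:lower}, the constant $\kappa_d$ is best possible in the first statement and, among label-invariant estimates, in the second.

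Finally, admissibility cannot be dropped.

\begin{theorem}\label{thm:radius}
Let $f$ be any density on $\R^d$. For Lebesgue almost every positive $r\notin\cR(f)$ and every $d'>d$, some density on $\R^{d'}$ gives $G(n,r)$ the same law as $f$ does, for all $n$. If $\{f>0\}$ is open, this holds for every positive $r\notin\cR(f)$.
\end{theorem}

We keep $d$ and $f$ fixed throughout. We do not treat radii that diverge or approach the boundary of $\cR(f)$ in $[0,\infty)$, nor densities outside $L^3$ when $nr_n^d\to0$.

Section \ref{sec:geo} states the geometric facts we need, and Section \ref{sec:est} defines the estimate. Theorem \ref{thm:all} is proved in Section \ref{sec:dense}, Theorem \ref{thm:main} in Section \ref{sec:sparse}, and Theorems \ref{thm:lower} and \ref{thm:radius} in Section \ref{sec:lower}.

\subsection*{Related literature}

The closest work is \cite{ADL}, from which we take the model and the idea of reading $d$ from $w_d$. Dall and Christensen \cite{DC} had computed the clustering coefficient of a random geometric graph as a function of the dimension. Friedrich, G\"obel, Katzmann and Schiller \cite{FGKS} recover the dimension of an inhomogeneous geometric graph on the torus from the clustering of its low-weight vertices, using bounded differences. Our restriction to vertices of degree two is in the same spirit. Serra and Mandjes \cite{SM} estimate the dimension from two adjacency matrices.

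Bubeck, Ding, Eldan and R\'acz \cite{BDER} treat dense graphs on uniform points of a sphere of growing dimension. Huang, Jiradilok and Mossel \cite{HJM} reconstruct a manifold from a dense graph with distance-dependent edge probabilities. Dubin, Gorski and Michelen \cite{DGM} distinguish two given uniformly sampled manifolds, above the percolation threshold, with probability of error $\exp(-c\log^2n)$.

Hirsch and Owada \cite{HO} prove a large deviation principle for component counts in sparse geometric graphs on uniform points of a cube. Their Poisson rate function is the one behind $\kappa_d$, and the balancing in \eqref{eq:kappa} is that of Chernoff \cite{Che}. Sakihara and Tsunoda \cite{ST} obtain moderate deviations and laws of the iterated logarithm for such counts. We need unbounded densities and, for Theorem \ref{thm:lower}, the probabilities of individual graphs. We obtain both by a direct switching argument.

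That a finite graph can force a lower bound on the dimension is the idea behind Maehara's sphericity \cite{Mae}. The subgraphs we use come from a variant of shattering in the sense of Vapnik and Chervonenkis; see Dudley \cite{Dud} for the case of balls.

\section{Two geometric lemmas}\label{sec:geo}

We write $B(x,r)$ for a closed ball and $|S|$ for Lebesgue measure. Both lemmas of this section are proved in the Appendix.

\begin{lemma}\label{lem:const}
The sequences $w_d$ and $q_d$ lie in $(0,1)$ and decrease strictly to zero. The sequence $\kappa_d$ is nonincreasing.
\end{lemma}

Numerically, $q_1=1/2$, $q_2\approx0.321$ and $q_3=5/22$, which gives $\kappa_1\approx0.0167$ and $\kappa_2\approx0.0056$.

Let $U$ be a set of vertices of a graph. The \emph{trace} of a vertex $j\notin U$ is the set of its neighbors in $U$. We say that $U$ is \emph{nearly shattered} if all subsets of $U$, with at most one exception, are traces. This property passes to any proper subset $U'$ of $U$, since each subset of $U'$ is the intersection with $U'$ of at least two subsets of $U$.

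\begin{lemma}\label{lem:shatter}
\begin{itemize}
\item[(i)] A geometric graph in $\R^d$ has no nearly shattered set of $d+2$ vertices.
\item[(ii)] Let $u\in\R^d$ be a unit vector and $0<\epsilon<1/2$. There are distinct points $a_0,\ldots,a_d\in B(u,\epsilon)$ and $b_1,\ldots,b_{2^{d+1}-1}\in B(0,\epsilon)$ such that no $\|a_i-b_j\|$ equals $1$ and the sets $\{i:\|a_i-b_j\|<1\}$ are all different.
\end{itemize}
\end{lemma}

Part (i) is a case of the classical bound on the number of regions cut out by spheres. The point of (ii) is that a nearly shattered set of $d+1$ vertices can be built inside two arbitrarily small balls whose centers are one radius apart.

\section{The proposed estimate}\label{sec:est}

Let $N_0$ be the number of isolated vertices. Among the vertices of degree exactly two, let $N_\triangle$ count those whose neighbors are adjacent, and $N_\wedge$ the others. Define
\begin{align*}
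L&=\min\{k\ge1:N_\triangle>t_k(N_\triangle+3N_\wedge)\}\qquad(L=n\text{ if }N_\triangle=0),\\
K&=\min\{k\ge1:\text{no set of $k+2$ vertices is nearly shattered}\},
\end{align*}
and
\[
\Delta_n=\Delta(G_n)=\begin{cases}L&\text{if }N_0\ge n/2,\\ K&\text{otherwise.}\end{cases}
\]
By Lemma \ref{lem:shatter}(i), $K\le d$, with equality whenever some set of $d+1$ vertices is nearly shattered. For fixed $d$, exhaustive search computes $K$ in time $O(n^{d+3})$.

The reason for using only vertices of small degree is the following packing bound:
\begin{equation}\label{eq:pack}
\text{a ball of radius $8r$ holds at most $C_d$ vertices of degree $\le2$ in $G(n,r)$.}
\end{equation}
To see this, cover the ball by boundedly many sets of diameter at most $r$. Each set that contains such a vertex contains at most three vertices.

\begin{lemma}\label{lem:conc}
There is $c_d>0$ such that, for all $f,n,r$, all $\epsilon>0$ and each $N\in\{N_0,N_\triangle,N_\wedge\}$,
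\[
\PROB\{|N-\EXP N|\ge\epsilon n\}\le2e^{-c_d\epsilon^2n}.
\]
\end{lemma}

\begin{proof}
Deleting vertex $i$ changes the contribution of another vertex only if that vertex is a neighbor of $i$ and has degree at most two afterwards. By \eqref{eq:pack}, moving $X_i$ therefore changes $N$ by at most $b=2(C_d+1)$. The bounded differences inequality \cite{McD} gives $\PROB\{|N-\EXP N|\ge t\}\le2\exp(-2t^2/(nb^2))$.
\end{proof}

\section{Analysis when the average degree does not vanish}\label{sec:dense}

In this section $f$ is an arbitrary density. We first find many places where a prescribed configuration can appear.

\begin{lemma}\label{lem:sites}
Fix $y_1,\ldots,y_h\in B(0,2)$ and $0<\eta\le1/2$. There is $\alpha>0$ with the following property. For all small $r$ there are at least $\alpha r^{-d}$ points $x$, at mutual distances greater than $6r$, such that $\mu(B(x+ry_i,\eta r))\ge\alpha r^d$ for every $i$.
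\end{lemma}

\begin{proof}
Choose $\beta>0$ with $|\{f>\beta\}|>0$. Let $E_r$ be the set of $x$ for which the average of $f$ over each of the $h$ balls exceeds $\beta$. At a Lebesgue point $x$ of $f$ these averages tend to $f(x)$. By Fatou's lemma, $|E_r|\ge|\{f>\beta\}|/2$ for small $r$. Take a maximal subset of $E_r$ with mutual distances greater than $6r$. The balls of radius $6r$ around its points cover $E_r$, so it has at least $|E_r|/(V_d6^dr^d)$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We must show that $\liminf(-n^{-1}\log\PROB\{\Delta_n\ne d\})>0$. By passing to subsequences, we may assume that $r_n\to r\in\cR(f)$ and $nV_dr_n^d\to\lambda\in(0,\infty]$. We first show that $\PROB\{K\ne d\}$ is exponentially small in $n$. Let $h=2^{d+1}+d$ be the number of points in Lemma \ref{lem:shatter}(ii).

Suppose that $r>0$. There are $x$ and a unit vector $u$ with $x,x+ru\in S_f$. The set $S_f\cap(S_f-ru)$ has density one at $x$, so it contains a set $E$ of finite positive measure. Translation is continuous in $L^1$. Hence, for small $\epsilon$, any $h$ translates of $E$ by vectors of length at most $r\epsilon$ have a common point. Apply Lemma \ref{lem:shatter}(ii) with this $\epsilon$, and choose $z$ such that all the points $z+rb_j$ and $z+r(a_i-u)$ lie in $E$.

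The $h$ points $z+rb_j$ and $z+ra_i$ then lie in $S_f$, so every ball around one of them has positive mass. Fix small disjoint balls around them. For large $n$, if each ball contains a sample point, then $G_n$ has a nearly shattered set of size $d+1$. Thus $\PROB\{K\ne d\}\le h(1-\beta)^n$, where $\beta>0$ is the least of the masses.

Suppose instead that $r=0$. Let $y_1,\ldots,y_h$ be any configuration from Lemma \ref{lem:shatter}(ii). Choose $\eta$ so small that the balls $B(y_i,\eta)$ are disjoint and moving the points within them does not change the traces. Call a point $x$ of Lemma \ref{lem:sites} \emph{successful} if all its $h$ balls are occupied. One success gives $K=d$. Assign $\lfloor n/h\rfloor$ sample points to each ball. With $s=\alpha r_n^d\lfloor n/h\rfloor$, this shows that $x$ fails with probability at most
\[
1-(1-e^{-s})^h\le e^{-cs}.
\]
Here $c>0$ exists because $s$ is bounded away from zero, and $-s^{-1}\log(1-(1-e^{-s})^h)$ is positive, continuous and tends to one at infinity. Multinomial counts are negatively associated \cite{JP}: for nonincreasing nonnegative functions of disjoint groups of counts, the mean of the product is at most the product of the means. Consequently
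\[
\PROB\{K\ne d\}\le\exp(-cs\alpha r_n^{-d})=\exp(-c\alpha^2\lfloor n/h\rfloor).
\]

It remains to deal with $L$. If $\lambda=\infty$, then $n\mu(B(x,r_n))\to\infty$ at every Lebesgue point with $f(x)>0$, and so
\[
\EXP N_0/n=\int f(x)\,(1-\mu(B(x,r_n)))^{n-1}\,dx\to0 .
\]
By Lemma \ref{lem:conc}, $\Delta_n=K$ outside an exponentially unlikely event.

If $\lambda<\infty$, then $r_n\to0$. Given $X_1=x$, vertex $1$ is counted by $N_\triangle$ with probability
\[
\binom{n-1}2(1-\mu(B(x,r_n)))^{n-3}\iint_{B(x,r_n)^2}\IND_{\|y-z\|\le r_n}f(y)f(z)\,dy\,dz .
\]
At Lebesgue points this tends to $\frac12w_d(\lambda f(x))^2e^{-\lambda f(x)}$. The same holds for $N_\wedge$, with $1-w_d$ in place of $w_d$. By bounded convergence,
\[
\frac{\EXP N_\triangle}n\to w_db,\qquad\frac{\EXP N_\wedge}n\to(1-w_d)b,\qquad\text{where }b=\frac{\lambda^2}2\int f^3e^{-\lambda f}\in(0,1].
\]
Now $w_d/(w_d+3(1-w_d))=q_d$, which exceeds $t_d$ and is smaller than $t_k$ for $k<d$. Lemma \ref{lem:conc} shows that $L=d$ outside an exponentially unlikely event. As the same is true of $K$, the proof is complete.
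\end{proof}

\section{Sparse graphs}\label{sec:sparse}

Assume now that $\int f^3<\infty$, and abbreviate
\[
v=V_dr^d,\qquad\lambda=nv,\qquad m=m(n,r),\qquad q=q_d,\qquad\nu=\binom n2p_f(r).
\]
In the lemmas below, asymptotic notation refers to an arbitrary sequence of pairs $(n,r)$ along which
\begin{equation}\label{eq:regime}
\lambda\to0\quad\text{and}\quad m\to\infty .
\end{equation}
Constants depend only on $f$ and $d$. Since $m\asymp n\lambda^2$, we have $n\to\infty$, $r\to0$ and $m=o(\lambda n)$. We also use the local averages $f_r(x)=\mu(B(x,r))/(V_dr^d)$, which satisfy $\int f_r=1$ and $\|f_r\|_3\le\|f\|_3$.

For a bounded Borel set $\Omega\subset\R^{2d}$, H\"older's inequality gives
\begin{equation}\label{eq:triple}
\begin{split}
\PROB\{(X_2-X_1,X_3-X_1)\in r\Omega\}
&=r^{2d}\int_\Omega\int f(x)f(x+ry)f(x+rz)\,dx\,dy\,dz\\
&\le r^{2d}|\Omega|\int f^3 .
\end{split}
\end{equation}
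As $r\to0$ the bound is asymptotically exact, by continuity of translation in $L^3$. In the same way $p_f(r)\sim v\int f^2$, so that $\nu\asymp\lambda n\to\infty$. Let $p_\triangle$ and $p_\wedge$ be the probabilities that $G(3,r)$ is a triangle and a path, respectively. Then $p_\triangle\sim w_dv^2\int f^3$ and $p_\wedge\sim3(1-w_d)v^2\int f^3$, that is,
\begin{equation}\label{eq:means}
\binom n3p_\triangle\sim qm,\qquad\binom n3p_\wedge\sim(1-q)m .
\end{equation}

\subsubsection*{The probabilities of individual graphs.}

For a graph $\Gamma$ on $j$ vertices, let $\pi(\Gamma)$ be the probability that $G(j,r)$ is isomorphic to $\Gamma$. Let $F$ be a graph with no component of order one or three. We write $\Gamma(F,i,j)$ for the graph on $n$ vertices that is the disjoint union of $F$, $i$ triangles, $j$ three-vertex paths, and isolated vertices. If these pieces do not fit, its probability is taken to be zero. Let $M_\ell$ consist of $\ell$ disjoint edges, and put $\pi_\ell=\pi(\Gamma(M_\ell,0,0))$.

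\begin{lemma}\label{lem:switch}
\begin{itemize}
\item[(i)] There is $\eta=o(1)$ such that, whenever $F$ has at most $\sqrt\lambda\,n$ vertices,
\[
\pi(\Gamma(F,i,j))\le\pi(\Gamma(F,0,0))\,(1+\eta)^{i+j}\,\frac{(qm)^i((1-q)m)^j}{i!\,j!}
\]
for all $i,j$. For $i+j\le2m$, the reverse inequality holds with $1-\eta$ in place of $1+\eta$.
\item[(ii)] Eventually $\pi_{\ell+1}\le2\nu\pi_\ell/(\ell+1)$ for all $\ell$. Uniformly for $\ell\le4\nu$,
\[
\pi_{\ell+1}=\left(1+O(\lambda^{2/3})\right)\frac{\nu\,\pi_\ell}{\ell+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ be a connected graph on $k\le3$ vertices. An \emph{$H$-cluster} is a copy of $(X_1,\ldots,X_k)$ conditioned on $G(k,r)\cong H$. Each of its points has density at most $f$, $Cff_r$ or $Cff_{2r}^2$, according as $k=1,2$ or $3$. By H\"older's inequality, the probability that the cluster meets a Borel set $S$ is at most
\begin{equation}\label{eq:hit}
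C|S|^{2/3},\qquad C|S|^{1/3},\qquad C\|f\IND_S\|_3
\end{equation}
in the three cases. Each bound tends to zero uniformly as $|S|\to0$.

Let $\Gamma$ have $j\le n$ vertices. Let $\theta_H(\Gamma)$ be the conditional probability, given $G(j,r)\cong\Gamma$, that an independent $H$-cluster comes within distance $r$ of $\{X_1,\ldots,X_j\}$. Set it to zero if $\pi(\Gamma)=0$. The $j$ balls involved have total volume at most $\lambda$. So \eqref{eq:hit} gives, uniformly in $\Gamma$,
\begin{equation}\label{eq:theta}
\theta_H(\Gamma)=o(1),\qquad\theta_\bullet(\Gamma)=O(\lambda^{2/3}),
\end{equation}
where $\bullet$ is the one-vertex graph. Write $+$ for disjoint union, and $c_H(\Gamma)$ for the number of components of $\Gamma$ isomorphic to $H$. Then
\begin{equation}\label{eq:count}
(c_H(\Gamma)+1)\,\pi(\Gamma+H)=\binom{j+k}k\pi(H)\,\pi(\Gamma)\,(1-\theta_H(\Gamma)).
\end{equation}
Indeed, both sides equal the expected number of components of $G(j+k,r)$ that are isomorphic to $H$ and whose removal leaves a copy of $\Gamma$.

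Now let $k\in\{2,3\}$, and let $\Gamma=\Gamma_0+k\bullet$ have $n$ vertices, $s$ of them isolated. Starting from $\Gamma_0$, apply \eqref{eq:count} once to add $H$, and alternatively $k$ times to add single vertices. Comparing the results gives
\begin{equation}\label{eq:switch}
\pi(\Gamma_0+H)=\pi(\Gamma)\,\frac{\binom sk\pi(H)}{c_H(\Gamma)+1}\cdot\frac{1-\theta_H(\Gamma_0)}{\prod_{a=0}^{k-1}(1-\theta_\bullet(\Gamma_0+a\bullet))}.
\end{equation}
The last factor is $1+o(1)$ uniformly. Part (i) follows by iterating \eqref{eq:switch} and using \eqref{eq:means}. For the upper bound we use $s\le n$. For the lower bound we use $s\ge n-\sqrt\lambda\,n-6m=n-o(n)$. Taking $H$ to be an edge gives the first claim of (ii).

For the second claim, let $H$ be an edge and $\Gamma=\Gamma(M_\ell,0,0)$ with $\ell\le4\nu$. Then $\binom s2\pi(H)=(1+O(\lambda))\nu$. In view of \eqref{eq:theta} and \eqref{eq:switch}, it remains to prove that $\theta_H(\Gamma_0)=O(\lambda^{2/3})$.

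The balls around the $2\ell$ non-isolated vertices have total volume $O(\lambda^2)$, so by \eqref{eq:hit} they contribute $O(\lambda^{2/3})$. For the isolated vertices, write $\Gamma_0=\Gamma_1+\bullet$. By \eqref{eq:count}, $\pi(\Gamma_1)\le2\pi(\Gamma_0)$ eventually. If $G(n-2,r)\cong\Gamma_0$ and vertex $n-2$ is isolated, then $G(n-3,r)\cong\Gamma_1$. The latter event is independent of $X_{n-2}$ and the cluster. These two are within distance $r$ with probability at most $Cv\int ff_r^2=O(v)$. By symmetry and the union bound, the isolated vertices contribute at most $n\,O(v)\,\pi(\Gamma_1)/\pi(\Gamma_0)=O(\lambda)$.
\end{proof}

Write $\Po_a(k)=e^{-a}a^k/k!$. The next lemma keeps track of the exact number of isolated edges, although that number is much larger than $m$.

\begin{lemma}\label{lem:point}
Uniformly for $|\ell-\nu|\le2\sqrt\nu$ and $i+j\le2m$,
\[
\pi(\Gamma(M_\ell,i,j))\ge e^{-o(m)}\,\Po_\nu(\ell)\,\Po_{qm}(i)\,\Po_{(1-q)m}(j).
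\]
\end{lemma}

\begin{proof}
Let $z_k$ be the probability that $G(k,r)$ has no connected triple. We bound $z_n$ by a ratio argument like that of the Lov\'asz local lemma. For $k<n$, given $X_1,\ldots,X_k$, vertex $k+1$ is isolated in $G(k+1,r)$ with probability $1-O(\lambda^{2/3})$. Thus $z_{k+1}\ge(1-o(1))z_k$ uniformly.

If the first connected triple appears with vertex $k+1$, then it contains that vertex, and the other $k-2$ vertices span no connected triple. Hence, for $2\le k<n$,
\[
z_k-z_{k+1}\le\binom k2(p_\triangle+p_\wedge)z_{k-2}\le(1+o(1))\binom k2(p_\triangle+p_\wedge)z_k .
\]
The coefficient of $z_k$ is $O(\lambda^2)$. Since $z_2=1$, multiplying over $k$ and using \eqref{eq:means} gives $z_n\ge e^{-m-o(m)}$.

Put $u_k=\pi_k/\Po_\nu(k)$. By Lemma \ref{lem:switch}(ii), $u_k\le u_\ell e^{\xi|k-\ell|}$ for $k\le4\nu$, where $\xi=C\lambda^{2/3}$. Also $\pi_{k+1}\le\pi_k/2$ for $k\ge\lfloor4\nu\rfloor$. Therefore
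\[
z_n=\sum_k\pi_k\le2\sum_{k\le4\nu}\pi_k\le2u_\ell e^{2\xi\sqrt\nu}\sum_k\Po_\nu(k)e^{\xi|k-\nu|}\le4u_\ell e^{2\xi\sqrt\nu+\xi^2\nu}.
\]
The last step uses $e^{\pm\xi}-1\mp\xi\le\xi^2$ for $\xi\le1$. As $\xi^2\nu=O(n\lambda^{7/3})=o(m)$, we obtain $u_\ell\ge e^{-m-o(m)}$. Now apply the lower bound of Lemma \ref{lem:switch}(i) with $F=M_\ell$.
\end{proof}

We will use this lemma together with two elementary facts. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\sum_{|\ell-\nu|\le2\sqrt\nu}\Po_\nu(\ell)\ge3/4 .
\end{equation}
Next, fix $t\in(0,1)$ and put $z=e^{-D(t\|q)}$. If $i\sim ztm$ and $j\sim z(1-t)m$, then Stirling's formula gives
\begin{equation}\label{eq:stirling}
\frac1m\log\left(\Po_{qm}(i)\Po_{(1-q)m}(j)\right)\to-1+z-z\left(\log z+D(t\|q)\right)=-(1-z).
\end{equation}
By \eqref{eq:kappa}, $1-z=\kappa_d$ when $t=t_d$, and $1-z=\kappa_{d-1}$ when $t=t_{d-1}$.

\subsubsection*{A maximal inequality.}

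Let $T$ and $P$ be the numbers of components of $G(n,r)$ that are triangles and three-vertex paths, respectively. We compare them with the degree-two counts of all graphs in the block
\[
\cB_\delta(n,r)=\{G(n',r'):n\le n'\le(1+\delta)n,\ r\le r'\le(1+\delta)r\}.
\]

\begin{lemma}\label{lem:stable}
For every $\epsilon>0$ there is $\delta\in(0,1)$ such that, eventually,
\[
\PROB\Big\{\max_{G'\in\cB_\delta(n,r)}\big(|N_\triangle(G')-3T|+|N_\wedge(G')-P|\big)>\epsilon m\Big\}\le e^{-m}.
\]
\end{lemma}

\begin{proof}
A tuple of distinct indices not exceeding $(1+\delta)n$ is \emph{bad}, with \emph{root} $i$, if it is of one of the following kinds:
\begin{itemize}
\item[(a)] $(i,j,k)$, where $X_j,X_k\in B(X_i,2r)$, and either an index exceeds $n$ or one of the three mutual distances lies in $(r,(1+\delta)r]$;
\item[(b)] $(i,j,k)$, where $X_j,X_k\in B(X_i,4r)$ and $f_{4r}(X_i)>\lambda^{-1/4}$;
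\item[(c)] $(i,j,k,l)$, where $X_j,X_k,X_l\in B(X_i,4r)$ and $f_{4r}(X_i)\le\lambda^{-1/4}$.
\end{itemize}
By \eqref{eq:triple}, the expected number of kind (a) is $O(\delta m)$. The set $S=\{f_{4r}>\lambda^{-1/4}\}$ has measure at most $\lambda^{1/4}$, so the expected number of kind (b) is at most
\[
Cn^3v^2\int_Sff_{4r}^2\le C'm\|f\IND_S\|_3=o(m).
\]
For kind (c) it is $O(n^4v^3\lambda^{-3/4})=O(m\lambda^{1/4})$. Thus the expected number $\omega$ of bad tuples is eventually at most $C\delta m$, with $C$ independent of $\delta$.

Fix $G'\in\cB_\delta(n,r)$. Suppose that $i$ is not a root and has exactly two neighbors $j,k$ in one of the graphs $G(n,r)$ and $G'$. By (b) and (c), no further point with index at most $(1+\delta)n$ lies in $B(X_i,4r)$. So no further such point is within $2r$ of $X_i$, $X_j$ or $X_k$. By (a), the three vertices are present in both graphs and span the same edges there. They therefore form the same component in both graphs. Now $3T$ counts the vertices of triangle components, and $P$ counts the midpoints of path components. Hence $i$ contributes equally to $N_\triangle(G')$ and $3T$, and equally to $N_\wedge(G')$ and $P$.

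On the event in the lemma, there are thus, for some $G'$, more than $\epsilon m/2$ roots of degree two in $G(n,r)$ or $G'$. By \eqref{eq:pack}, we can greedily select $h=\lceil\epsilon m/(4C_d)\rceil$ of them at mutual distances greater than $8r$. Their bad tuples have disjoint index sets. Events concerning disjoint index sets are independent. As in the lemma of Erd\H{o}s and Tetali \cite{ET}, the probability of finding $h$ disjoint bad tuples is therefore at most
\[
\omega^h/h!\le(e\omega/h)^h\le(C''\delta/\epsilon)^h .
\]
This is at most $e^{-m}$ if $\delta$ is small enough.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\epsilon>0$. For all sufficiently small $\delta>0$, and all $(n,r)$ with $\lambda\le\delta$ and $m\ge1/\delta$,
\[
\PROB\{\Delta(G')>d\text{ for some }G'\in\cB_\delta(n,r)\}\le e^{-(\kappa_d-\epsilon)m}.
\]
For $d\ge2$, the same holds with $\Delta(G')<d$ and $\kappa_{d-1}$.
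\end{lemma}

\begin{proof}
The blocks shrink with $\delta$. It therefore suffices to find one $\delta$ for which the bounds hold eventually along every sequence satisfying \eqref{eq:regime}.

The number of non-isolated vertices of $G(2n,2r)$ has mean $O(\lambda n)$. By Lemma \ref{lem:conc}, the event $A$ that it is at most $\sqrt\lambda\,n$ fails with probability at most $2e^{-c\lambda n}$, which is eventually below $e^{-m}$. On $A$, we have $\Delta=L$ throughout the block.

Let $F$ be the isomorphism class of the union of the components of $G(n,r)$ whose order is neither one nor three. On $A$, it has at most $\sqrt\lambda\,n$ vertices. For any value of $F$ of that size and any fixed $\alpha,\beta>0$, Lemma \ref{lem:switch}(i) gives
\begin{equation}\label{eq:pgf}
\EXP\{\alpha^T\beta^P\mid F\}\le\frac{e^{(1+\eta)m(q\alpha+(1-q)\beta)}}{\sum_{k\le2m}((1-\eta)m)^k/k!}\le e^{m(q\alpha+(1-q)\beta-1+o(1))}.
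\end{equation}
Here the denominator is at least $e^{(1-\eta)m}/2$, by Markov's inequality.

Given $t\in(0,1)$, put
\[
Y=(1-t)T-tP,\qquad z=e^{-D(t\|q)},\qquad\alpha=\frac{zt}q,\qquad\beta=\frac{z(1-t)}{1-q}.
\]
Then $q\alpha+(1-q)\beta=z$. Also $\alpha^t\beta^{1-t}=1$, so that $\alpha^T\beta^P=(\alpha/\beta)^Y$.

Take $t=t_d<q$, so that $\alpha<\beta$, and take $\delta$ from Lemma \ref{lem:stable} for a tolerance $\epsilon'$. If $L(G')>d$, then $(1-t)N_\triangle(G')/3-tN_\wedge(G')\le0$. Outside the exceptional event of that lemma, this forces $Y\le\epsilon'm$. By Markov's inequality and \eqref{eq:pgf}, the probability in question is at most
\[
2e^{-m}+\exp\left(-m\left(1-z-\epsilon'|\log(\alpha/\beta)|-o(1)\right)\right).
\]
Since $1-z=\kappa_d<1$, a small $\epsilon'$ proves the first claim. For the second, take $t=t_{d-1}>q$. Now $\alpha>\beta$, and $L(G')<d$ forces $Y\ge-\epsilon'm$. The same bound follows, with $1-z=\kappa_{d-1}$.
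\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (ii). The upper bounds follow from Lemma \ref{lem:max}. For the lower bounds, let $|\ell-\nu|\le2\sqrt\nu$ and $i+j\le2m$. The graph $\Gamma(M_\ell,i,j)$ has $N_0\ge n/2$, $N_\triangle=3i$ and $N_\wedge=j$. Choose $i,j$ as in \eqref{eq:stirling} with $t=t_d$, rounded so that $i\le t_d(i+j)$. Then $\Delta>d$ on each of these graphs. Sum Lemma \ref{lem:point} over $\ell$ and use \eqref{eq:cheb} and \eqref{eq:stirling} to get $\PROB\{\Delta_n>d\}\ge e^{-(\kappa_d+o(1))m_n}$. For $\PROB\{\Delta_n<d\}$, take $t=t_{d-1}$ and round so that $i>t_{d-1}(i+j)$.

For (i), it suffices to consider subsequences along which $nr_n^d$ either tends to zero or stays away from zero. These cases are covered by (ii) and by Theorem \ref{thm:all}, whose proofs apply along subsequences.

For (iii), let an \emph{error} mean $\Delta>d$ and let $\kappa=\kappa_d$, or let it mean $\Delta<d$ and let $\kappa=\kappa_{d-1}$. Suppose that $m_n\ge b\log\log n$ for large $n$, where $b\kappa>1$. Since $\kappa_{d-1}\ge\kappa_d$, it is enough to show that there are almost surely finitely many errors. Over the indices with $m_n\ge\sqrt n$, the error probabilities are summable by (i).

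For the other indices, choose $\epsilon$, and then $\delta<1$ as in Lemma \ref{lem:max}, so that
\[
\tau=(\kappa-\epsilon)\,b\,(1+\delta)^{-3-2d}>1 .
\]
Put $n_j=\lceil(1+\delta)^j\rceil$ and $\rho_l=(1+\delta)^l$ for $j\ge0$ and $l\in\mathbb Z$. Each remaining $G_n$ with $n$ large lies in a block $\cB_\delta(n_j,\rho_l)$ for which
\[
(1+\delta)^{-3-2d}\,b\log\log n_j\le m(n_j,\rho_l)\le\sqrt{2n_j}.
\]
For large $j$, Lemma \ref{lem:max} applies to all such blocks, and the values $m(n_j,\rho_l)$ for different $l$ in this range differ by at least one. The sum over $l$ of the probabilities that these blocks contain an error is thus $O((\log n_j)^{-\tau})=O(j^{-\tau})$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In either model, isomorphic labeled graphs are equally likely. Hence, even if the estimate uses the labels,
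\begin{equation}\label{eq:overlap}
\mathcal E_n\ge\sum_G\min(\PROB_f\{G_n=G\},\PROB_g\{G_n=G\})=\sum_\Gamma\min(\pi_f(\Gamma),\pi_g(\Gamma)),
\end{equation}
where $\Gamma$ runs over the isomorphism classes on $n$ vertices. Let $p_n$ be the common edge probability. The function $p_f(r)/r^d$ is positive and continuous, with a finite positive limit at zero, and likewise for $g$. So $p_n\asymp r_n^d\asymp s_n^{d+1}$.

\medskip\noindent\textbf{Proof of (i).}
We again pass to subsequences. If $nr_n^d\to0$, both models satisfy \eqref{eq:regime}, with the same $\nu$ and comparable values of $m$. Lemma \ref{lem:point} with $i=j=0$, together with \eqref{eq:cheb} and \eqref{eq:overlap}, gives $\mathcal E_n\ge e^{-Cm_n}$.

Otherwise it suffices to show that $\mathcal E_n\ge e^{-Cn}$. Apply Lemma \ref{lem:sites} with $h=1$, $y_1=0$ and $\eta=1/2$. For $r$ below some $r_0$, it gives at least $\alpha r^{-d}$ sets of diameter at most $r$ and mass at least $\alpha r^d$, at mutual distances greater than $r$. After decreasing $\alpha$, this remains true for $r_0\le r\le\sup_nr_n$, where a single set suffices. The same applies to $g$.

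So there is $c>0$ such that each model has $k=\lceil c/p_n\rceil$ such sets, each of mass at least $cp_n\ge c^2/k$. Consider any of the $k^n$ assignments of the vertices to these sets. In both models it occurs with probability at least $(c^2/k)^n$, and it produces the same disjoint union of cliques. By \eqref{eq:overlap}, $\mathcal E_n\ge c^{2n}$.

\medskip\noindent\textbf{Proof of (ii).}
In both models $m_n\sim n^3p_n^2\gamma(f)/6$. Take $t=t_d$. By \eqref{eq:kappa}, the number $z$ in \eqref{eq:stirling} equals $1-\kappa_d$ both for $q=q_d$ and for $q=q_{d+1}$. The same integers $i,j$ therefore serve in both models. Lemma \ref{lem:point} shows that, uniformly for $|\ell-\nu|\le2\sqrt\nu$, both give $\Gamma(M_\ell,i,j)$ probability at least $\Po_\nu(\ell)e^{-(\kappa_d+o(1))m_n}$. Now use \eqref{eq:cheb} and \eqref{eq:overlap}.

\medskip\noindent\textbf{Proof of (iii).}
The hypothesis implies $nr_n^d\to0$, and (ii) gives $\mathcal E_{2^j}\ge1/j$ for large $j$. Let $I_j$ be the indicator that $\hat d_{2^j}$ is wrong. Then $\sum_j\EXP I_j=\infty$ in one of the two models, and we work in that model.

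We use the correlation bound for symmetric functions of nested samples (compare Dembo, Kagan and Shepp \cite{DKS}). For $i<j$, split the first $2^j$ points into $2^{j-i}$ consecutive groups of equal size. The conditional expectations of $I_j-\EXP I_j$ given the individual groups are its projections onto mutually orthogonal subspaces. They have equal norms, because $I_j$ is a symmetric function of the points. By Bessel's inequality,
\[
\Var\left(\EXP\{I_j\mid X_1,\ldots,X_{2^i}\}\right)\le2^{i-j}\,\Var I_j .
\]
Thus $\mathrm{Cov}(I_i,I_j)\le2^{-(j-i)/2}\sqrt{\EXP I_i\,\EXP I_j}$, and $Z_J=\sum_{j\le J}I_j$ satisfies $\Var Z_J\le6\,\EXP Z_J$. By Chebyshev's inequality $Z_J\to\infty$ in probability. Being monotone, it also tends to infinity almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
A vector $u$ lies in $S_f-S_f$ if and only if $|S_f\cap(S_f-u)|>0$. By continuity of translation, this is an open condition. So $\cR(f)$ is relatively open in $[0,\infty)$, and in particular measurable. By Lebesgue's theorem it has density zero at almost every positive $r\notin\cR(f)$. Fix such an $r$, and define the continuous function
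\[
\sigma(x)=\inf_{y\in S_f}\big|\,\|x-y\|-r\,\big| .
\]

We claim that $\sigma>0$ on $S_f$. Suppose that $x\in S_f$ and $\sigma(x)=0$. For small $\rho>0$, pick $y\in S_f$ with $|\,\|x-y\|-r|\le\rho$. The distances from $y$ to the points of $S_f\cap B(x,\rho)$ lie in $\cR(f)\cap[r-2\rho,r+2\rho]$, a set of measure $o(\rho)$. Any sphere meets $B(x,\rho)$ in surface measure $O(\rho^{d-1})$. Polar coordinates around $y$ now give $|S_f\cap B(x,\rho)|=o(\rho^d)$, which contradicts $x\in S_f$. Since $X_1\in S_f$ almost surely, we have $\sigma(X_1)>0$ almost surely.

If $\{f>0\}$ is open, the last conclusion holds for every positive $r\notin\cR(f)$. Indeed, let $B(x,\rho)\subset\{f>0\}\subset S_f$ with $0<\rho<r$. If $\sigma(x)<\rho$, then some point of this ball is at distance exactly $r$ from a point of $S_f$, which is impossible.

Let $U_1,U_2,\ldots$ be uniform in the unit ball of $\R^{d'-d}$, independent of each other and of the sample. The vectors $X_i'=(X_i,\sigma(X_i)U_i/3)$ are independent and have a common density on $\R^{d'}$. Almost surely, for all $i\ne j$,
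\[
\big|\,\|X_i'-X_j'\|-\|X_i-X_j\|\,\big|\le\frac{\sigma(X_i)+\sigma(X_j)}3<\big|\,\|X_i-X_j\|-r\,\big| .
\]
The two samples therefore define the same graphs.
\end{proof}

\section*{Appendix: proofs of Lemmas \ref{lem:const} and \ref{lem:shatter}}

\begin{proof}[Proof of Lemma \ref{lem:const}]
It is shown in \cite{ADL} that $w_d=\frac32\PROB\{Z\ge1/4\}$, where $Z$ is beta $(1/2,(d+1)/2)$. Realize $Z$ as $U_1^2$, with $U$ uniform on the unit sphere of $\R^{d+2}$. Write $(U_1,U_2)=R(\cos\Theta,\sin\Theta)$. The angle $\Theta$ is uniform and independent of $R$, and $\PROB\{R^2\ge s\}=(1-s)^{d/2}$ for $0\le s\le1$. Hence
\[
w_d=\frac3\pi\int_0^{\pi/3}\left(1-\frac1{4\cos^2\theta}\right)^{d/2}d\theta .
\]
This proves the first assertion. By the Cauchy--Schwarz inequality, it also gives $w_d^2\le w_{d-1}w_{d+1}$ for $d\ge2$. As $q_d=\frac12\sum_{j\ge1}(2w_d/3)^j$, a second application gives $q_d^2\le q_{d-1}q_{d+1}$.

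Let $\phi(x)=a+bx$ map $q_{d-1}$ to $q_d$ and $q_d$ to $q_{d+1}$. Then
\[
a=\frac{q_{d-1}q_{d+1}-q_d^2}{q_{d-1}-q_d}\ge0,\qquad0<b\le\frac{q_d}{q_{d-1}}<1,\qquad\phi(1)=q_d+b(1-q_{d-1})<1 .
\]
So $\phi$ is the action of a Markov kernel on Bernoulli laws, and the data processing inequality gives $D(\phi(s)\|\phi(t))\le D(s\|t)$. Finally,
\[
-\log(1-\kappa_d)=\min_t\max\left(D(t\|q_d),D(t\|q_{d+1})\right),
\]
and the choice $t=\phi(t_{d-1})$ bounds this by $-\log(1-\kappa_{d-1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shatter}]
(i) Suppose that the vertices at $a_1,\ldots,a_{d+2}$ are nearly shattered. By slightly increasing the radius $r$, which leaves the graph unchanged, we may assume that no two vertices are at distance exactly $r$. The functions $\phi_i(x)=\|x-a_i\|^2-r^2$ then realize all sign vectors in $\{-,+\}^{d+2}$, with at most one exception.

Take $c\ne0$ with $\sum c_i=0$ and $\sum c_ia_i=0$. Then $\sum c_i\phi_i$ is a constant, which we may assume to be nonnegative. No sign vector that makes every term $c_i\phi_i$ nonpositive is realized. If some $c_i$ were zero, this would exclude two sign vectors. Thus no nonzero affine dependence has a zero coordinate. It follows that the dependences form a line, and that the vectors $a_i-a_1$ span $\R^d$. If the constant were zero, two opposite sign vectors would be excluded. So we can normalize $\psi_i=c_i\phi_i$ to have $\sum\psi_i=1$, and $\psi=(\psi_i)$ realizes every sign vector except the all-negative one.

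Choose $x_0$ with all $\psi_i(x_0)>0$. For $1\le j\le d+2$, choose $x_j$ with $\psi_j(x_j)>0$ and $\psi_i(x_j)<0$ for $i\ne j$. The matrix $M=(\psi_i(x_j))$ has column sums one. If $\Lambda$ is its diagonal part, then $M=(I-N)\Lambda$, where $N$ has nonnegative entries and column sums below one. Hence
\[
\theta=M^{-1}\psi(x_0)=\Lambda^{-1}\sum_{k\ge0}N^k\psi(x_0)
\]
has positive entries. Adding the coordinates of $M\theta=\psi(x_0)$ gives $\sum\theta_j=1$. Dividing the $i$-th coordinate by $c_i$ gives $\phi_i(x_0)=\sum_j\theta_j\phi_i(x_j)$.

The functions $\phi_i-\phi_1$ are affine and their gradients span $\R^d$, so $x_0=\sum\theta_jx_j$. As the $x_j$ are distinct, the identity for $\phi_1$ contradicts strict convexity.

(ii) Choose linearly independent unit vectors $u_1,\ldots,u_d$ close to $u$, and put $s=\|u_1+\cdots+u_d\|$ and $u_0=(u_1+\cdots+u_d)/s$. For small $\tau>0$, let $a_0=(1+\tau)u_0$ and $a_i=u_i$ for $i\ge1$. The numbers $z_i=\langle u_i,y\rangle$, $1\le i\le d$, are linear coordinates for $y\in\R^d$. For fixed $y$,
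\[
1-\|a_i-\tau y\|^2=2\tau z_i+O(\tau^2)\quad(i\ge1),\qquad
1-\|a_0-\tau y\|^2=2\tau\Big(\frac1s\sum_{i=1}^dz_i-1\Big)+O(\tau^2).
\]
The vector $(z_1,\ldots,z_d,s^{-1}\sum z_i-1)$ takes every strict sign pattern except $(-,\ldots,-,+)$. Fix one point $y_j$ for each of these $2^{d+1}-1$ patterns, and set $b_j=\tau y_j$ with $\tau$ sufficiently small.
\end{proof}

\end{document}
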